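# Maximal Rank Growth in the Approximation of Tensors via $l_1$-Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft thresholding of singular values never increases the rank of a matrix. Its tensor analogue, an $l_1$ penalty on the weights of a canonical polyadic decomposition, has been proposed for low-rank approximation and rank estimation. We show that it can increase the rank as much as the dimensions allow, whatever the regularization parameter. For every order $d\ge3$ and every $r$, there is a tensor of rank at most $r$ whose regularized approximation, for every positive parameter, either vanishes or has border rank at least $r^{d-1}/C$, where $C$ depends only on $d$. The rank can never exceed $r^{d-1}$. We also give third-order tensors of rank $r$ for which no point with at most $r^{5/4}$ nonzero weights has an objective value appreciably below that of the zero tensor.

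## 1. Introduction

For matrices, a nuclear norm penalty in a least squares fit subtracts a constant from each singular value and discards those that become negative [2]. The fit therefore never has larger rank than the data. For tensors of order $d\ge3$, the natural low-rank model is the canonical polyadic (CP) decomposition into rank-one terms. Here the rank is NP-hard to compute [9], and a best approximation of given rank need not exist [15].

Wang and Navasca [1] proposed to address both difficulties by penalizing the weights of the decomposition:

$$\min\ \Psi=\frac12\Big\|\mathcal A-\sum_{j=1}^R\alpha_j\,\mathbf x_j^{(1)}\circ\cdots\circ\mathbf x_j^{(d)}\Big\|_F^2+\lambda\|\boldsymbol\alpha\|_1\quad\text{s.t. }\|\mathbf x_j^{(k)}\|=1. \tag{1.1}$$

The fitted tensor serves as a low-rank approximation, and the number $\hat R$ of nonzero weights as an estimate of the rank. They proved that a minimizer exists and that their alternating algorithm, LRAT, converges to a critical point. They also gave a support recovery bound that treats the fitted rank-one terms as a fixed design. For large $R$, the fitted tensor is

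$$\mathcal B_\lambda(\mathcal A)=\arg\min_{\mathcal B}\ \tfrac12\|\mathcal A-\mathcal B\|_F^2+\lambda\|\mathcal B\|_*, \tag{1.2}$$

where $\|\cdot\|_*$ is the tensor nuclear norm [8]. This norm is a standard convex surrogate for the CP rank. See [7] for denoising, [18] for completion and [3] for algorithms.

The surrogate is known to work for suitable components [12]. In particular, Kivva and Potechin [10] showed that a sum of up to $n^{d/2}/\mathrm{polylog}(n)$ random rank-one tensors in dimension $n$ is, with high probability, its own unique decomposition of least weight. In the other direction, Derksen [6] showed that shortest and lightest decompositions can differ, as they do for matrix multiplication. In that example, however, $\mathcal B_\lambda(\mathcal A)$ is a multiple of $\mathcal A$, so the fit still has low rank. Stegeman and Comon [16] found that a different operation, subtracting a best rank-one approximation, can raise the rank from two to three.

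This leaves a basic question about the method: if $\mathcal A$ has low rank, does $\mathcal B_\lambda(\mathcal A)$ have low rank, at least for a well chosen $\lambda$? If $\mathrm{rank}(\mathcal A)=r$, the fit lies in an $r\times\cdots\times r$ subspace, so its rank is at most $r^{d-1}$. We know of no earlier lower bound that is superlinear in $r$.

### 1.1. Contributions

1. We prove that the trivial bound $r^{d-1}$ is attained up to a constant, by a single tensor and for every $\lambda>0$ that gives a nonzero fit (Theorem 5.3). The bound concerns the border rank of the fitted tensor, so neither tuning $\lambda$ nor rewriting the fit in another decomposition avoids it. The data tensor is a sum of at most $r$ mutually orthogonal rank-one tensors.
2. The proof constructs a face of the nuclear norm and a low-rank tensor that only tensors of nearly maximal rank can separate from that face (Theorem 4.8). The rank bound itself uses the dimension count of Shoup and Smolensky [14], which Lokam [13] applied to square roots in the study of matrix rigidity.
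3. We give a quantitative result for inexact solutions (Theorem 6.1). For certain third-order tensors of rank $r$, any appreciable decrease of $\Psi$ requires more than $r^{5/4}$ nonzero weights. This also gives a polynomial gap between speed and stability of bilinear algorithms, in the sense of Dai and Lim [5].

### 1.2. Organization

Section 2 fixes the notation, and Section 3 relates (1.1) to (1.2). Section 4 contains the separation construction. Section 5 uses it to bound the rank along the whole regularization path. Section 6 treats inexact minimization, and Section 7 concludes.

## 2. Notation

Vectors are bold lower-case letters, matrices are bold capitals, and tensors are calligraphic. We write $\circ$ for the outer product, $\otimes$ for the Kronecker product, and $[n]=\{1,\dots,n\}$. The order $d\ge3$ is fixed, and $C,C_1,C_2,\dots$ are constants depending only on $d$. Tensors are real except in Section 4. Complex inner products are conjugate-linear in the first argument.

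An *atom* is a rank-one tensor of Frobenius norm one. The spectral norm $\|\mathcal A\|_\sigma$ is the maximum of $\mathrm{Re}\langle\mathcal A,\mathcal U\rangle$ over atoms $\mathcal U$. The nuclear norm $\|\mathcal A\|_*$ is the least value of $\sum|\alpha_j|$ over decompositions $\mathcal A=\sum\alpha_j\mathcal U_j$ into atoms. The two norms are dual. The least value is attained, and in a real tensor space of dimension $N$ it is attained with at most $N$ atoms [8, Propositions 3.1 and 4.3].

The border rank $\mathrm{brank}(\mathcal A)$ is the least $k$ such that $\mathcal A$ is a limit of tensors of rank at most $k$. It is subadditive and does not increase on passing to a block. The set $\{\mathrm{brank}\ge k\}$ is open. We write $\mathrm{orank}(\mathcal A)$ for the least number of mutually orthogonal rank-one tensors with sum $\mathcal A$. Thus $\mathrm{brank}\le\mathrm{rank}\le\mathrm{orank}$.

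Let $\|\mathcal G\|_\sigma=1$. An atom $\mathcal U$ is *active* for $\mathcal G$ if $\langle\mathcal G,\mathcal U\rangle=1$. The active atoms generate the closed convex cone

$$K(\mathcal G)=\{\mathcal B:\ \mathrm{Re}\langle\mathcal G,\mathcal B\rangle=\|\mathcal B\|_*\}.$$

The polar of a cone $K$ is $K^\circ=\{\mathcal N:\mathrm{Re}\langle\mathcal N,\mathcal B\rangle\le0\text{ for all }\mathcal B\in K\}$.

## 3. Sparse optimization and soft thresholding

The objective in (1.2) is strongly convex, so $\mathcal B_\lambda(\mathcal A)$ is unique and continuous in $(\mathcal A,\lambda)$ for $\lambda\ge0$. We write $\oplus$ for the block diagonal sum of tensors.

**Lemma 3.1.** *Let $\lambda>0$.*

*(i) $\mathcal B=\mathcal B_\lambda(\mathcal A)$ if and only if $\|\mathcal A-\mathcal B\|_\sigma\le\lambda$ and $\langle\mathcal A-\mathcal B,\mathcal B\rangle\ge\lambda\|\mathcal B\|_*$. In particular, $\mathcal B_\lambda(\mathcal A)=0$ exactly when $\lambda\ge\|\mathcal A\|_\sigma$.*

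*(ii) If $\mathcal A$ lies in a product of subspaces $U_1\otimes\cdots\otimes U_d$, so does $\mathcal B_\lambda(\mathcal A)$. Hence $\mathrm{rank}\,\mathcal B_\lambda(\mathcal A)\le(\mathrm{rank}\,\mathcal A)^{d-1}$.*

*(iii) $\|\mathcal A\oplus\mathcal A'\|_\sigma=\max\{\|\mathcal A\|_\sigma,\|\mathcal A'\|_\sigma\}$ and $\mathcal B_\lambda(\mathcal A\oplus\mathcal A')=\mathcal B_\lambda(\mathcal A)\oplus\mathcal B_\lambda(\mathcal A')$.*

*(iv) If $\|\mathcal A\|_\sigma=1$, then as $\lambda\uparrow1$, $\mathcal B_\lambda(\mathcal A)/(1-\lambda)$ converges to the Euclidean projection of $\mathcal A$ onto $K(\mathcal A)$.*

*Proof.* Part (i) is the subgradient condition. For (ii), orthogonal projection onto $U_1\otimes\cdots\otimes U_d$ increases neither term of (1.2).

For (iii), nonnegative numbers with $a_k^2+b_k^2=1$ satisfy

$$\prod_ka_k+\prod_kb_k\le a_1a_2+b_1b_2\le1. \tag{3.1}$$

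This gives the formula for the spectral norm, and the second formula follows from (i). Since $d\ge3$, the left side of (3.1) equals one only if all $a_k=1$ or all $b_k=1$. We use this again in Section 5.

For (iv), $\mathcal B_\lambda(\mathcal A)/(1-\lambda)$ minimizes

$$\tfrac12\|\mathcal Z-\mathcal A\|_F^2+\frac{\lambda}{1-\lambda}\big(\|\mathcal Z\|_*-\langle\mathcal A,\mathcal Z\rangle\big).$$

The last bracket is nonnegative and vanishes exactly on $K(\mathcal A)$. Comparison with the projection shows that the minimizers are bounded. It also shows that each limit point lies in $K(\mathcal A)$ and is at least as close to $\mathcal A$ as the projection is. ∎

**Lemma 3.2.** *Let $\lambda>0$, and let $\mathcal B$ be the tensor fitted by a global minimizer of (1.1). If one of its weights is zero, or if $R\ge(\mathrm{rank}\,\mathcal A)^d$, then $\mathcal B=\mathcal B_\lambda(\mathcal A)$.*

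*Proof.* A term of weight zero may be replaced by a small multiple of any atom. Optimality then gives $\|\mathcal A-\mathcal B\|_\sigma\le\lambda$. Rescaling $\boldsymbol\alpha$ gives $\langle\mathcal A-\mathcal B,\mathcal B\rangle=\lambda\|\boldsymbol\alpha\|_1\ge\lambda\|\mathcal B\|_*$, so Lemma 3.1(i) applies.

In the second case, Lemma 3.1(ii) shows that $\mathcal B_\lambda(\mathcal A)$ has a decomposition of least weight with at most $R$ atoms. So (1.1) and (1.2) have the same value, and the claim follows from uniqueness in (1.2). ∎

## 4. Separation by tensors of high rank

This section constructs low-rank tensors with the following properties.

**Definition 4.1.** Let $\|\mathcal G\|_\sigma=1$ and $K=K(\mathcal G)$. We call $(\mathcal G,\mathcal H)$ a *hard pair of level* $\ell$ if

(a) $\mathcal G\in K$;

(b) some $\mathcal N_0\in K^\circ$ has $\langle\mathcal N_0,\mathcal G\rangle=0$ and $\mathrm{Re}\langle\mathcal N_0,\mathcal H\rangle>0$;

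(c) every $\mathcal N\in K^\circ$ with $\mathrm{Re}\langle\mathcal N,\mathcal H\rangle>0$ has $\mathrm{brank}(\mathcal N)\ge\ell$.

We work over $\mathbb C$ and pass to $\mathbb R$ at the end of the section.

### 4.1. The construction

Fix $n\ge3$. There are three ingredients.

The first is a family of subspaces, which will split the active atoms into $n^d$ groups. Let $\Lambda=\{\star\}\cup([d]\times[n])$, $E=(\mathbb C^2)^{\otimes d}$ and $\boldsymbol\theta_j=(1,e^{2\pi\mathrm ij/n})/\sqrt2$. Put $E_\star=E$, and obtain $E_{(b,j)}$ from $E$ by replacing its $b$th factor with $\mathbb C\boldsymbol\theta_j$. Let $\boldsymbol\Pi_p$ be the orthogonal projector onto $E_p$. Then

$$E_{(b,j)}\cap E_{(b,j')}=0\quad\text{for }j\ne j'. \tag{4.1}$$

For $t\in[n]^d$, the unit vector $\mathbf y_t=\boldsymbol\theta_{t_1}\otimes\cdots\otimes\boldsymbol\theta_{t_d}$ lies in $E_{(b,t_b)}$ for every $b$.

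The second ingredient gives each group a free phase. Let $F$ have the orthonormal basis $\mathbf e_0$ and $\mathbf e_p$, $p\in\Lambda$. Let $\mathcal D_p\in F^{\otimes d}$ be the sum of the $\binom d2$ outer products with $\mathbf e_p$ in two positions and $\mathbf e_0$ elsewhere. Put

$$s=\sqrt{2/d},\qquad c=\sqrt{1-2/d},\qquad\mu=c^{d-2}s^2.$$

For $t\in[n]^d$, write $p_b=(b,t_b)$ and define

$$\mathcal L_t=\mathcal D_\star+\frac1d\sum_{b=1}^d\mathcal D_{p_b},\qquad \mathcal S_t=\frac{s^d}{\mu\,d^{d/2}}\sum_{\pi}\mathbf e_{p_{\pi(1)}}\circ\cdots\circ\mathbf e_{p_{\pi(d)}},$$

where $\pi$ runs over the permutations of $[d]$. The tensors $\mathcal S_t$ and $\mathcal D_p$ are mutually orthogonal.

The third ingredient places $\mathcal G$ on the boundary of its own cone. Let $W\subset\mathbb C^2\otimes\mathbb C^4$ be the space of $2\times4$ Hankel matrices, with orthogonal projector $\mathbf P$. Its product vectors are the multiples of

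$$\mathbf w_\zeta=(1,\zeta)\otimes(1,\zeta,\zeta^2,\zeta^3)\quad(\zeta\in\mathbb C),\qquad\mathbf w_\infty=(0,1)\otimes(0,0,0,1).$$

Either factor determines the other up to scale. In the orthonormal basis of normalized antidiagonals, $\mathbf w_\zeta=(1,\sqrt2\zeta,\sqrt2\zeta^2,\sqrt2\zeta^3,\zeta^4)$. Averaging over the unit circle gives

$$2\mathbf P=\mathbf w_0\mathbf w_0^*+\mathbf w_\infty\mathbf w_\infty^*+\mathbb E_{|\zeta|=1}\,\mathbf w_\zeta\mathbf w_\zeta^*. \tag{4.2}$$

Let $\mathbf J$ be $\mathrm{diag}(0,1,-2,1,0)$ in this basis and zero on $W^\perp$. Then

$$\mathrm{tr}(\mathbf{JP})=0,\qquad\mathbf w_\zeta^*\mathbf J\mathbf w_\zeta=2|\zeta|^2(1-|\zeta|^2)^2\ge0,\qquad\mathbf w_\infty^*\mathbf J\mathbf w_\infty=0. \tag{4.3}$$

The mode spaces are $V_k=V_k'\otimes F$, where

$$V_1'=\mathbb C^2\otimes\mathbb C^4\otimes E,\qquad V_2'=\mathbb C^2,\qquad V_3'=\mathbb C^4\otimes E,\qquad V_k'=\mathbb C\ \ (k\ge4).$$

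We regard a matrix $\mathbf M$ on $V_1'$ as a tensor in $V_1'\otimes\cdots\otimes V_d'$. Its row index belongs to mode 1, and its column index is split between modes 2 and 3. For $\mathcal T\in F^{\otimes d}$, let $\mathbf M\boxtimes\mathcal T\in V_1\otimes\cdots\otimes V_d$ be the modewise Kronecker product. Then $\langle\mathbf M\boxtimes\mathcal T,\mathbf M'\boxtimes\mathcal T'\rangle=\mathrm{tr}(\mathbf M^*\mathbf M')\langle\mathcal T,\mathcal T'\rangle$.

Fix a transcendental real number $\tau$, and put

$$z_t=\tau+\mathrm i+\sum_{b=1}^dn^{b-1}t_b,\qquad u_t=\frac{z_t}{|z_t|},\qquad\mathbf M_t=\mathbf w_2\mathbf w_2^*\otimes\mathbf y_t\mathbf y_t^*.$$

For a small $\delta>0$, to be chosen later, the pair is

$$\mathcal G=\frac1{\binom d2\mu}\sum_{p\in\Lambda}(\mathbf P\otimes\boldsymbol\Pi_p)\boxtimes\mathcal D_p,\qquad \mathcal H_\delta=\sum_{t\in[n]^d}\mathbf M_t\boxtimes\big((|z_t|-\delta)\mathcal L_t+z_t\mathcal S_t\big). \tag{4.4}$$

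These tensors have low rank. For all scalars $a,a'$,

$$\mathrm{orank}(a\mathcal G+a'\mathcal H_\delta)\le C_1n. \tag{4.5}$$

To see this, call a function of $t$ a *product function* if it has the form $\prod_bf_b(t_b)$. Every entry of $\mathbf M_t$ is a product function, and $z_t$ is a sum of $d+1$ product functions. Hence $\sum_tz_t\mathbf M_t\boxtimes\mathcal S_t$ has rank bounded in terms of $d$, and its factors do not involve $\mathbf e_0$. Expanding it in orthonormal bases of the spans of these factors gives a bounded number of orthogonal terms. The rest of $a\mathcal G+a'\mathcal H_\delta$ has the form $\sum_p\mathbf M_p'\boxtimes\mathcal D_p$. It has $O(n)$ nonzero entries, each involving $\mathbf e_0$ in some mode. This proves (4.5).

### 4.2. The active atoms

The value in the next lemma is the known spectral norm of a Dicke state [17]. We include a proof because we need the case of equality.

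**Lemma 4.2.** *If $c_k,s_k\ge0$ and $c_k^2+s_k^2=1$ for $k\in[d]$, then*

$$\sum_{k<l}s_ks_l\prod_{m\ne k,l}c_m\le\binom d2\mu,$$

*with equality only when all $s_k=s$.*

*Proof.* The left side $f$ is the coefficient of $x^2$ in $\prod_m(c_m+s_mx)$. Consider a maximizer. Its value is at least $\binom d2\mu=(d-1)(1-2/d)^{(d-2)/2}>1$.

Fix $k$, and let $f_j$ be the coefficient of $x^j$ in the product over $m\ne k$. The set $\{j:f_j>0\}$ is an interval. Since $f=c_kf_2+s_kf_1$, the vector $(c_k,s_k)$ is proportional to $(f_2,f_1)$.

If $c_k=0$, then $f_2=0$ and $f_1>1$. But then the product has degree one, so only one of its $s_m$ is nonzero and $f_1\le1$. Hence all $c_k>0$. If $s_k=0$, then $f_1=0$ while $f_0,f_2>0$, which is impossible. Hence all $s_k>0$.

For $k\ne l$, we can now write $f=(c_k,s_k)\mathbf Q(c_l,s_l)^T$, where $\mathbf Q$ is symmetric and nonnegative, with positive trace and positive off-diagonal entry. Its Perron eigenvalue strictly exceeds the modulus of the other eigenvalue. Both vectors must therefore equal the Perron vector. So all $s_k$ are equal, and maximizing in one variable gives $s_k=s$. ∎

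The first inequality in the next proof is the usual argument for Kronecker products with a nonnegative tensor [19].

**Lemma 4.3.** *We have $\|\mathcal G\|_\sigma=1$. Every active atom has the form*

$$(\mathbf{ww}^*\otimes\mathbf{yy}^*)\boxtimes\mathcal T,\qquad\mathcal T=\mathbf g_1\circ\cdots\circ\mathbf g_d, \tag{4.6}$$

*where $\mathbf w\in W$ is a unit product vector and $\mathbf y,\mathbf g_k$ are unit vectors. Moreover, there is a nonnegative unit vector $(\xi_p)_{p\in\Lambda}$ such that*

$$|\mathbf g_k(p)|=s\xi_p,\qquad\langle\mathcal D_p,\mathcal T\rangle=\binom d2\mu\xi_p^2,\qquad\mathbf y\in E_p\ \text{ whenever }\xi_p>0.$$

*Conversely, (4.6) is active for*

$$\mathcal T=\mathcal T(\mathbf x,\chi):=\bar\chi^{\,2}(c\,\mathbf e_0+s\chi\mathbf x)^{\circ d},$$

*provided that $|\chi|=1$ and $\mathbf x$ is a real unit combination of those $\mathbf e_p$ for which $\mathbf y\in E_p$.*

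*Proof.* An atom of $V_1'\otimes\cdots\otimes V_d'$ is a matrix $\mathbf q'\mathbf q^*$, where $\mathbf q',\mathbf q$ are unit vectors and $\mathbf q$ is a product vector in $\mathbb C^2\otimes(\mathbb C^4\otimes E)$. Its inner product with $\mathbf P\otimes\boldsymbol\Pi_p$ has modulus at most one, and equals one exactly when $\mathbf q'=\mathbf q\in W\otimes E_p$. In that case the slices of $\mathbf q$ along $E$ are product vectors of $W$ with a common first factor. So $\mathbf q=\mathbf w\otimes\mathbf y$ with $\mathbf y\in E_p$. Such a matrix $\mathbf{qq}^*$ is determined by the direction of its mode-1 factor, and also by the direction of its mode-3 factor.

Now let $\mathcal U$ be an atom with unit factors $\mathbf a_{k,0}\otimes\mathbf e_0+\sum_p\mathbf a_{k,p}\otimes\mathbf e_p$. Put $c_k=\|\mathbf a_{k,0}\|$ and $s_k=\sqrt{1-c_k^2}$. Let $\mathbf U_p^{kl}$ be the outer product with $\mathbf a_{k,p},\mathbf a_{l,p}$ in modes $k,l$ and $\mathbf a_{m,0}$ in every other mode $m$. By the Cauchy–Schwarz inequality and Lemma 4.2,

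$$\begin{aligned}\binom d2\mu\,\mathrm{Re}\langle\mathcal G,\mathcal U\rangle&=\sum_{k<l}\sum_p\mathrm{Re}\langle\mathbf P\otimes\boldsymbol\Pi_p,\mathbf U_p^{kl}\rangle\le\sum_{k<l}\sum_p\|\mathbf a_{k,p}\|\,\|\mathbf a_{l,p}\|\prod_{m\ne k,l}c_m\\&\le\sum_{k<l}s_ks_l\prod_{m\ne k,l}c_m\le\binom d2\mu.\end{aligned}$$

Suppose that $\mathcal U$ is active. Equality in the last two steps gives $c_k=c$ and $\|\mathbf a_{k,p}\|=s\xi_p$, with $\xi_p$ independent of $k$. For $\xi_p>0$, equality in the first step gives $\mathbf U_p^{kl}=\mu\xi_p^2\,\mathbf{qq}^*$ with $\mathbf q$ as above.

The pairs $\{k,l\}$ containing 1 share their mode-1 factor, and so do the pairs not containing 1. The pairs $\{1,3\}$ and $\{2,3\}$ share their mode-3 factor. Thus $\mathbf U_p^{kl}$ does not depend on the pair. Each mode lies in one pair and outside another, so $\mathbf a_{k,p}$ is parallel to $\mathbf a_{k,0}$ for every $k$. Hence $\mathbf{qq}^*$ does not depend on $p$, and $\mathcal U$ has the stated form.

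The converse follows from $\langle\mathcal D_p,\mathcal T(\mathbf x,\chi)\rangle=\binom d2\mu x_p^2$. ∎

Write $K=K(\mathcal G)$ for the rest of this section.

**Lemma 4.4.** *The cone $K$ contains $\mathcal G$, $\mathbf M_t\boxtimes\mathcal D_\star$ and $\mathbf M_t\boxtimes\mathcal D_{(b,t_b)}$. If $|u|=1$ and $(\xi_1,\dots,\xi_d)$ is a nonnegative unit vector, then $K$ also contains*

$$\mathbf M_t\boxtimes\Big(\mathcal D_\star+\sum_b\xi_b^2\mathcal D_{(b,t_b)}+u\,d^{d/2}\xi_1\cdots\xi_d\,\mathcal S_t\Big). \tag{4.7}$$

*Proof.* The part of $\mathcal T(\mathbf x,\chi)$ of degree $j$ in $\mathbf x$ carries the factor $\chi^{j-2}$. So the average of $\mathcal T(\mathbf e_p,\chi)$ over the unit circle is $\mu\mathcal D_p$. Together with (4.2) and Lemma 4.3, this proves the first assertion.

For (4.7), take $\mathbf x=\sum_b\epsilon_b\xi_b\mathbf e_{(b,t_b)}$ with signs $\epsilon_b=\pm1$. Average $\mathcal T(\mathbf x,\chi)$ over the finite set of $(\epsilon,\chi)$ satisfying $\chi^{d-2}\epsilon_1\cdots\epsilon_d=u$. Then $\chi$ is uniform on the roots of $\chi^{2d-4}=u^2$. Given $\chi$, the signs are uniform subject to a prescribed product. A monomial in the signs therefore survives only if its exponents are all odd or all even.

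In the odd case, the monomial is $\epsilon_1\cdots\epsilon_d$, and these terms contribute $\mu u\,d^{d/2}\xi_1\cdots\xi_d\,\mathcal S_t$. In the even case, a term survives only if $2d-4$ divides $j-2$. Degree $j=2$ contributes $\mu\sum_b\xi_b^2\mathcal D_{(b,t_b)}$. The only other possibility is $d=3$ and $j=0$, which contributes $c^3\bar u^2\mathbf e_0^{\circ3}$.

Next average $\mathcal T(\mathbf e_\star,\chi)$ over the roots of $\chi^{2d-4}=-u^2$. This gives $\mu\mathcal D_\star$, with the additional term $-c^3\bar u^2\mathbf e_0^{\circ3}$ when $d=3$. Adding the two averages proves (4.7). ∎

**Lemma 4.5.** *For every $\delta>0$, the pair $(\mathcal G,\mathcal H_\delta)$ has property (b).*

*Proof.* Put $\mathcal N_0=(\mathbf J\otimes\mathbf I)\boxtimes\mathcal C$, where

$$\mathcal C=\sum_t\frac{u_t\mathcal S_t}{\|\mathcal S_t\|_F^2}-\binom d2^{-1}\sum_{p\ne\star}\mathcal D_p.$$

Take an active atom (4.6), and let $h=\sum_{p\ne\star}\xi_p^2\le1$. By (4.1), for each $b$ at most one $\xi_{(b,j)}$ is nonzero. Hence $\langle\mathcal S_t,\mathcal T\rangle\ne0$ for at most one $t$. For that $t$, the inequality of arithmetic and geometric means gives

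$$\frac{|\langle\mathcal S_t,\mathcal T\rangle|}{\|\mathcal S_t\|_F^2}\le\mu\,d^{d/2}\prod_b\xi_{(b,t_b)}\le\mu h^{d/2}.$$

So $\mathrm{Re}\langle\mathcal C,\mathcal T\rangle\le\mu(h^{d/2}-h)\le0$. By (4.3), $\mathcal N_0\in K^\circ$ and $\langle\mathcal N_0,\mathcal G\rangle=0$. Finally, $\langle\mathcal C,\mathcal L_t\rangle=-1$ and $\langle\mathcal C,z_t\mathcal S_t\rangle=|z_t|$, so $\langle\mathcal N_0,\mathcal H_\delta\rangle=72\,\delta n^d>0$. ∎

### 4.3. The rank of a separating tensor

The next lemma is the Shoup–Smolensky count [13, 14], with an unknown weight tensor included among the variables.

**Lemma 4.6.** *Let $(\rho_t)$ and $(\psi_t)=(\bar u_t\rho_t)$ be complex tensors indexed by $[n]^d$, both of border rank at most $k$. If $M$ of the entries $\rho_t$ are nonzero, then $k\ge M/(C_2n)$.*

*Proof.* We may assume $M\ge1$. The numbers $u_t^2=z_t/\bar z_t$ lie in the rational function field $\mathbb Q(\mathrm i)(\tau)$. Their zeros and poles are simple and all distinct, so no nonempty subproduct is a square. By Kummer theory [11, Chapter VI, §8], the products $\prod_{t\in S}u_t$, for $S\subset[n]^d$, are linearly independent over this field. Their complex conjugates are therefore linearly independent over $\mathbb Q$.

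Let $\Omega$ be the support of $\rho$. The $2^M$ numbers

$$\prod_{t\in S}\psi_t\prod_{t\in\Omega\setminus S}\rho_t=\Big(\prod_{t\in\Omega}\rho_t\Big)\prod_{t\in S}\bar u_t,\qquad S\subset\Omega, \tag{4.8}$$

are then linearly independent over $\mathbb Q$.

For a general pair of tensors of rank at most $k$, the left sides of (4.8) are integer polynomials of degree $dM$ in the $v=2dnk$ entries of the factors. If $2^M>\binom{dM+v}{v}$, these polynomials satisfy a nontrivial rational linear relation. The relation persists in the limit, contradicting the independence. Hence

$$2^M\le\binom{dM+v}{v}\le\big(e(1+dM/v)\big)^v.$$

Since $x\log(e(1+d/x))\to0$ as $x\downarrow0$, the ratio $v/M$ is bounded below in terms of $d$. ∎

**Lemma 4.7.** *For every sufficiently large $n$, there is a $\delta>0$ such that $(\mathcal G,\mathcal H_\delta)$ has property (c) with $\ell=n^{d-1}/C_3$.*

*Proof.* For $\mathcal N\in K^\circ$, define

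$$\psi_t=\langle\mathcal N,\mathbf M_t\boxtimes\mathcal S_t\rangle,\qquad\rho_{t,b}=-\mathrm{Re}\langle\mathcal N,\mathbf M_t\boxtimes(\mathcal D_\star+\mathcal D_{(b,t_b)})\rangle,\qquad\rho_t=\frac1d\sum_b\rho_{t,b}.$$

These numbers have three properties, each preserved under limits.

First, Lemma 4.4 gives $\rho_{t,b}\ge0$. Choosing the phase $u$ in (4.7) suitably also gives

$$\sum_b\xi_b^2\rho_{t,b}\ge d^{d/2}\xi_1\cdots\xi_d\,|\psi_t| \tag{4.9}$$

for all nonnegative unit vectors $\xi$. In particular, $\rho_t\ge|\psi_t|$.

Second, let $Y$ be the span of the functions $1$, $\cos(2\pi j/n)$ and $\sin(2\pi j/n)$ on $[n]$. For $b'\ne b$, the number $\rho_{t,b}$ depends on $t_{b'}$ only through a real-linear function of $\boldsymbol\theta_{t_{b'}}\boldsymbol\theta_{t_{b'}}^*$. As a function of $t_{b'}$, it therefore belongs to $Y$.

Third, $\mathrm{brank}(\psi)\le4^dd!\,\mathrm{brank}(\mathcal N)$. Indeed, if $\mathcal N$ has rank one, expanding over the $4^d$ entries of $\mathbf y_t\mathbf y_t^*$ and the $d!$ terms of $\mathcal S_t$ writes $\psi_t$ as a sum of $4^dd!$ product functions. The general case follows by additivity and continuity.

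Now suppose that, along a sequence $\delta\to0$, there are tensors $\mathcal N\in K^\circ$ of border rank at most $k$ with

$$0<\mathrm{Re}\langle\mathcal N,\mathcal H_\delta\rangle=\delta\sum_t\rho_t-\sum_t|z_t|\big(\rho_t-\mathrm{Re}(u_t\psi_t)\big).$$

The terms of the last sum are nonnegative, so $\sum_t\rho_t>0$. Normalize this sum to one. All $\rho_{t,b}$ and $\psi_t$ are then bounded, and we pass to the limit along a subsequence. In the limit, $\mathrm{Re}(u_t\psi_t)=\rho_t\ge|\psi_t|$, so $\psi_t=\bar u_t\rho_t$.

Thus (4.9) is an equality at $\xi_1^2=\dots=\xi_d^2=1/d$. Its right side is stationary there, as a function on the simplex of the $\xi_b^2$. Its left side must be stationary too, which means that $\rho_{t,b}=\rho_t$ for every $b$.

By the second property, $\rho$ now belongs to $Y$ in each variable separately. So $\rho\in Y^{\otimes d}$ and $\mathrm{rank}(\rho)\le3^d$. A nonzero element of $Y$ has at most two zeros. Since $\rho\ne0$, induction on the number of variables shows that it has at least $(n-2)^d$ nonzero entries. Lemma 4.6 gives

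$$\max\{4^dd!\,k,\ 3^d\}\ge\frac{(n-2)^d}{C_2n}.$$

For large $n$, this forces $k\ge n^{d-1}/C_3$. Hence property (c) holds at this level for all sufficiently small $\delta$. ∎

**Theorem 4.8.** *For every sufficiently large $n$, there is a hard pair $(\mathcal G,\mathcal H)$ of real tensors of level $n^{d-1}/C_3$ such that every linear combination of $\mathcal G$ and $\mathcal H$ has $\mathrm{orank}$ at most $C_4n$.*

*Proof.* Lemmas 4.3, 4.4, 4.5 and 4.7, together with (4.5), give such a pair over $\mathbb C$. Regard each $V_k$ as a real Euclidean space. Let $\Phi$ be the real-linear map from their real tensor product to their complex tensor product that preserves outer products. It maps atoms onto atoms and does not increase border rank. Its adjoint for the real inner products is given by

$$\Phi^*(\mathbf v_1\circ\cdots\circ\mathbf v_d)=\sum_{S\subset[d],\ |S|\text{ even}}(-1)^{|S|/2}\,\mathbf v_1^S\circ\cdots\circ\mathbf v_d^S,$$

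where $\mathbf v_k^S=\mathrm i\mathbf v_k$ for $k\in S$ and $\mathbf v_k^S=\mathbf v_k$ otherwise. The $2^{d-1}$ summands are orthogonal, and $\Phi$ maps each of them to $\mathbf v_1\circ\cdots\circ\mathbf v_d$. In particular, $\Phi\Phi^*=2^{d-1}\mathrm{Id}$.

It follows that $\|\Phi^*\mathcal G\|_\sigma=1$, and that $K'=K(\Phi^*\mathcal G)$ satisfies $\Phi K'\subset K$ and $\Phi^*K\subset K'$. So $(\Phi^*\mathcal G,\Phi^*\mathcal H_\delta)$ has property (a), and it has property (b) with $\Phi^*\mathcal N_0$. For (c), if $\mathcal N\in(K')^\circ$, apply the complex statement to $\Phi\mathcal N\in K^\circ$.

Finally, orthogonal rank-one tensors have orthogonal factors in some mode. Hence $\Phi^*$ multiplies $\mathrm{orank}$ by at most $2^{d-1}$. ∎

## 5. Rank along the regularization path

Let $(\mathcal G,\mathcal H)$ be the real pair of Theorem 4.8, with level $\ell$, cone $K$ and mode spaces $V_k$. The first lemma will cover all of the path except a short interval at its upper end. The second covers that interval.

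**Lemma 5.1.** *For all $\eta>0$ and $0<\lambda\le1$,*

$$\mathrm{brank}\,\mathcal B_\lambda(\mathcal G+\eta\mathcal H)\ge\ell-C_4n.$$

*Proof.* Let $\mathcal B$ be the fit, and write its residual as $\lambda\mathcal G+\mathcal N$. Thus

$$\mathcal B=(1-\lambda)\mathcal G+\eta\mathcal H-\mathcal N. \tag{5.1}$$

By Lemma 3.1(i), $\|\lambda\mathcal G+\mathcal N\|_\sigma\le\lambda$. Testing this on the active atoms gives $\mathcal N\in K^\circ$. The same lemma gives

$$\langle\mathcal N,\mathcal B\rangle\ge\lambda\big(\|\mathcal B\|_*-\langle\mathcal G,\mathcal B\rangle\big)\ge0. \tag{5.2}$$

If $\mathcal N=0$, then $\mathcal B\in K$ by (5.2), while $\langle\mathcal N_0,\mathcal B\rangle>0$ by (5.1) and (b). This is impossible, so $\mathcal N\ne0$. Now (5.1), (5.2) and (a) give

$$\eta\langle\mathcal N,\mathcal H\rangle\ge\|\mathcal N\|_F^2-(1-\lambda)\langle\mathcal N,\mathcal G\rangle>0.$$

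By (c), $\mathrm{brank}(\mathcal N)\ge\ell$. The claim follows from (5.1). ∎

**Lemma 5.2.** *There are a tensor $\mathcal A'$ and a number $\lambda_0\in(0,1)$ such that $\|\mathcal A'\|_\sigma=1$, $\mathrm{orank}(\mathcal A')\le C_5n$, and*

$$\mathrm{brank}\,\mathcal B_\lambda(\mathcal A')\ge\ell-C_4n\qquad\text{for }\lambda_0<\lambda<1.$$

*Proof.* Write $-\mathcal H=\sum_{j=1}^m\mathbf v_{j,1}\circ\cdots\circ\mathbf v_{j,d}$ with $m\le C_4n$. Enlarge each mode to $V_k\oplus\mathbb R^m$, with new basis vectors $\mathbf f_1,\dots,\mathbf f_m$. Consider

$$\mathcal A'=\mathcal G+\sum_j\beta_j\mathbf f_j^{\circ d}+\varepsilon\sum_j\sum_{k=1}^d\mathbf f_j\circ\cdots\circ\mathbf v_{j,k}\circ\cdots\circ\mathbf f_j,$$

where $\mathbf v_{j,k}$ stands in position $k$. Since $d\ge3$, the new terms are orthogonal to each other and to $V_1\otimes\cdots\otimes V_d$. This gives the bound on $\mathrm{orank}$. Below, $n$ is fixed and $\varepsilon\downarrow0$.

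*Step 1: the active atoms of $\mathcal A'$.* Let $\varphi$ be the multilinear form of $\mathcal A'$ on the product of the unit spheres. Take first $\varepsilon=0$ and all $\beta_j=1$. By the case of equality in (3.1), the maximum of $\varphi$ is one, and it is attained only at the active atoms of $\mathcal G$ and at the atoms $\mathbf f_j^{\circ d}$.

Near $\mathbf f_j^{\circ d}$, write the factors as $(1-\|\mathbf h_k\|^2)^{1/2}\mathbf f_j+\mathbf h_k$ with $\mathbf h_k\perp\mathbf f_j$. Then

$$\varphi=\beta_j\Big(1-\frac12\sum_k\|\mathbf h_k\|^2\Big)+\varepsilon\sum_k\langle\mathbf v_{j,k},\mathbf h_k\rangle+O(\|\mathbf h\|^3).$$

For small $\varepsilon$ and $\beta$ near $(1,\dots,1)$, this function is strictly concave in a fixed neighborhood of $\mathbf h=0$. By the implicit function theorem, its maximizer there is $\mathbf h_k=\varepsilon\mathbf v_{j,k}/\beta_j+O(\varepsilon^2)$. The maximum value is smooth in $(\varepsilon,\beta)$ and equals $\beta_j$ at $\varepsilon=0$. A second application of the theorem gives $\beta_j=1+o(1)$ for which all $m$ local maximum values equal one. Let $\mathcal U_j$ be the corresponding atoms.

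Next let $\varrho$ be the Euclidean norm of all the new coordinates of the $d$ factors together. For small $\varrho$,

$$\varphi\le1-\tfrac12\varrho^2+O(\varepsilon\varrho^2+\varrho^3).$$

So $\varphi<1$ when $\varrho$ is positive and below a fixed threshold, uniformly for small $\varepsilon$. Outside the neighborhoods just considered, $\varphi<1$ for small $\varepsilon$ by compactness. Hence

$$\|\mathcal A'\|_\sigma=1,\qquad K(\mathcal A')=K+\mathrm{cone}\{\mathcal U_1,\dots,\mathcal U_m\}.$$

*Step 2: the projection onto this cone.* Write the projection of $\mathcal A'$ onto $K(\mathcal A')$ as $\mathcal Z=\mathcal B+\sum_ja_j\mathcal U_j$ with $\mathcal B\in K$. The cone contains $\mathcal G+\sum_j\mathcal U_j$, so $\|\mathcal A'-\mathcal Z\|_F\to0$. Reading off the entries at $\mathbf f_j^{\circ d}$ gives $a_j\to1$.

The block of $\sum_ja_j\mathcal U_j$ in $V_1\otimes\cdots\otimes V_d$ is therefore $-\varepsilon^d\mathcal H^\varepsilon$, where $\mathcal H^\varepsilon\to\mathcal H$. With the $a_j$ held fixed, $\mathcal B$ is the projection of $\mathcal G+\varepsilon^d\mathcal H^\varepsilon$ onto $K$. Put

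$$\mathcal N^\varepsilon=\varepsilon^{-d}(\mathcal G-\mathcal B)+\mathcal H^\varepsilon.$$

Then $\mathcal N^\varepsilon\in K^\circ$ and $\langle\mathcal N^\varepsilon,\mathcal B\rangle=0$. Properties (a) and (b) give, respectively,

$$\|\mathcal N^\varepsilon\|_F^2\le\langle\mathcal N^\varepsilon,\mathcal H^\varepsilon\rangle,\qquad\langle\mathcal N_0,\mathcal N^\varepsilon\rangle\ge\langle\mathcal N_0,\mathcal H^\varepsilon\rangle.$$

The first inequality shows that $\mathcal N^\varepsilon$ has a limit point $\mathcal N\in K^\circ$ with $\langle\mathcal N,\mathcal H\rangle\ge\|\mathcal N\|_F^2$. The second shows that $\mathcal N\ne0$. By (c), $\mathrm{brank}(\mathcal N)\ge\ell$.

This is an open condition, so we can fix $\varepsilon$ with $\mathrm{brank}(\mathcal N^\varepsilon)\ge\ell$. The block of $\mathcal Z$ in $V_1\otimes\cdots\otimes V_d$ is $\mathcal G-\varepsilon^d\mathcal N^\varepsilon$. Hence $\mathrm{brank}(\mathcal Z)\ge\ell-C_4n$. By Lemma 3.1(iv) and openness, the same bound holds for $\mathcal B_\lambda(\mathcal A')$ when $\lambda<1$ is close to one. ∎

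We can now state the main result.

**Theorem 5.3.** *For every $d\ge3$ there is a constant $C$ with the following property. For every $r\ge1$, there is a tensor $\mathcal A\in(\mathbb R^r)^{\otimes d}$ with $\|\mathcal A\|_\sigma=1$ that is a sum of at most $r$ mutually orthogonal rank-one tensors and satisfies*

$$\frac{r^{d-1}}{C}\ \le\ \mathrm{brank}\,\mathcal B_\lambda(\mathcal A)\ \le\ \mathrm{rank}\,\mathcal B_\lambda(\mathcal A)\ \le\ r^{d-1}\qquad\text{for all }0<\lambda<1.$$

*For $\lambda\ge1$, $\mathcal B_\lambda(\mathcal A)=0$.*

*Proof.* Take $\mathcal A'$ and $\lambda_0$ from Lemma 5.2. Choose $\eta>0$ so small that $\lambda_0\|\mathcal G+\eta\mathcal H\|_\sigma\le1$, and put

$$\mathcal A=\lambda_0(\mathcal G+\eta\mathcal H)\oplus\mathcal A'.$$

By Lemma 3.1(iii), $\|\mathcal A\|_\sigma=1$ and

$$\mathcal B_\lambda(\mathcal A)=\lambda_0\mathcal B_{\lambda/\lambda_0}(\mathcal G+\eta\mathcal H)\oplus\mathcal B_\lambda(\mathcal A').$$

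Lemma 5.1 applies to the first block when $\lambda\le\lambda_0$, and Lemma 5.2 applies to the second when $\lambda_0<\lambda<1$. In both cases the border rank is at least $n^{d-1}/C_3-C_4n$.

Also $\mathrm{orank}(\mathcal A)\le(C_4+C_5)n$. For large $r$, take $n=\lfloor r/(C_4+C_5)\rfloor$. By Lemma 3.1(ii), we may restrict each mode to the span of the factors of $\mathcal A$ and embed that span in $\mathbb R^r$. For the finitely many remaining $r$, take an atom and enlarge $C$. The other assertions follow from Lemma 3.1(i) and (ii). ∎

**Corollary 5.4.** *Let $\mathcal A$ be as in Theorem 5.3.*

*(i) For every $R$ and every $0<\lambda<1$, each global minimizer of (1.1) has $\hat R\ge\min\{R,\ r^{d-1}/C\}$. If $R\ge r^d$, its fitted tensor has border rank at least $r^{d-1}/C$.*

*(ii) For every $0<\varepsilon<\|\mathcal A\|_F$, the minimizer of $\|\mathcal B\|_*$ subject to $\|\mathcal A-\mathcal B\|_F\le\varepsilon$ has border rank at least $r^{d-1}/C$, although a tensor of rank at most $r$ is feasible.*

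*(iii) For every compact set $I\subset(0,1)$, the lower bound of Theorem 5.3 holds for all $\lambda\in I$ and all tensors in a neighborhood of $\mathcal A$.*

*Proof.* Part (i) follows from Lemma 3.2. For (ii), continuity gives a $\lambda\in(0,1)$ with $\|\mathcal A-\mathcal B_\lambda(\mathcal A)\|_F=\varepsilon$. Every constrained minimizer then also minimizes (1.2). Part (iii) follows from continuity, compactness and the openness of the border rank bound. ∎

**Remark 5.5.** By (iii), the effect survives sufficiently small noise. It also occurs for tensors of rank exactly $r$ with invertible factor matrices. If the factors in (1.1) are frozen at the orthogonal terms of $\mathcal A$, the problem is a Lasso with orthonormal design and returns at most $r$ terms. The growth comes from optimizing the factors, a step that the fixed-design analysis of [1, Section 5] does not cover.

## 6. Inexact minimization

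Theorem 5.3 concerns exact minimizers and exact ranks. It gives no lower bound on the distance from the fit to the tensors of low rank. We now give a different example, with a smaller exponent, in which the bound applies to every feasible point of (1.1). In particular, it applies to every iterate of LRAT.

Let $d=3$, and let $\omega<2.376$ be the exponent of matrix multiplication [4]. Thus $3/\omega>5/4$. We modify the matrix multiplication tensor, whose norms were computed in [6], so that each atom correlates strongly with only a few of its terms.

**Theorem 6.1.** *For every $0<\beta<3/\omega$, there is a $\kappa>0$ such that, for arbitrarily large $r$, some third-order tensor $\mathcal A$ of rank $r$ has the following properties. It satisfies $\|\mathcal A\|_\sigma=1$ and $\|\mathcal A\|_*=\|\mathcal A\|_F^2$. For $\lambda\ge r^{-\kappa}$, every feasible point of (1.1) with at most $r^\beta$ nonzero weights has*

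$$\Psi\ge(1-r^{-\kappa})\cdot\tfrac12\|\mathcal A\|_F^2.$$

*Proof.* Let $m$ be large and $\tau=m^{-4\kappa}$. Choose unit vectors $\boldsymbol\phi_1,\dots,\boldsymbol\phi_m\in\mathbb R^D$ whose pairwise inner products have modulus at most $\tau^2/2$. Random sign vectors and Hoeffding's inequality show that $D=\lceil16\tau^{-4}\log m\rceil$ suffices.

For any vector $\mathbf x$, at most $2\tau^{-2}$ indices satisfy $|\langle\mathbf x,\boldsymbol\phi_k\rangle|>\tau\|\mathbf x\|$. Indeed, if there are $L$ such indices, the largest eigenvalue of their Gram matrix lies between $L\tau^2$ and $1+L\tau^2/2$.

Let $\mathcal A$ be the sum of the $m^3$ orthonormal atoms

$$\mathcal E_{ijk}=(\mathbf e_i\otimes\mathbf e_j\otimes\boldsymbol\phi_k)\circ(\boldsymbol\phi_i\otimes\mathbf e_j\otimes\mathbf e_k)\circ(\mathbf e_i\otimes\boldsymbol\phi_j\otimes\mathbf e_k),\qquad i,j,k\in[m].$$

Fixing one coordinate in each copy of $\mathbb R^D$ leaves a matrix multiplication tensor with rescaled variables. So the rank $r$ of $\mathcal A$ satisfies

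$$r\le D^3m^{\omega+o(1)}=m^{\omega+48\kappa+o(1)}.$$

Also $r\le m^3$, and the first matricization shows that $r\ge m^2$.

Let $\mathcal U=\mathbf x\circ\mathbf y\circ\mathbf z$ have unit factors, with blocks $\mathbf x_{ij},\mathbf y_{jk},\mathbf z_{ik}\in\mathbb R^D$. Then

$$\langle\mathcal E_{ijk},\mathcal U\rangle=\langle\mathbf x_{ij},\boldsymbol\phi_k\rangle\langle\mathbf y_{jk},\boldsymbol\phi_i\rangle\langle\mathbf z_{ik},\boldsymbol\phi_j\rangle,\qquad\sum_{i,j,k}\|\mathbf x_{ij}\|\,\|\mathbf y_{jk}\|\,\|\mathbf z_{ik}\|\le1.$$

The inequality holds because the sum is the trace of a product of three matrices of Frobenius norm one. Hence $\|\mathcal A\|_\sigma=1$ and $\|\mathcal A\|_*=\|\mathcal A\|_F^2=m^3$.

Call a triple *heavy* for $\mathcal U$ if each of the three inner products has modulus greater than $\tau$ times the norm of its block. Split $\sum|\langle\mathcal E_{ijk},\mathcal U\rangle|$ into three parts.

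- The triples that are not heavy contribute at most $\tau$.
- Each pair of indices lies in at most $2\tau^{-2}$ heavy triples. By the Cauchy–Schwarz inequality, the heavy triples with $\|\mathbf x_{ij}\|\le\tau^3$ contribute at most $\tau^3\cdot2\tau^{-2}=2\tau$.
- At most $\tau^{-6}\cdot2\tau^{-2}$ triples remain. Call them *exceptional* for $\mathcal U$.

Now let $\mathcal B=\sum_l\alpha_l\mathcal U_l$ have at most $\tau^9m^3$ nonzero weights. Let $S$ be the set of triples that are exceptional for none of the atoms with nonzero weight. Then $|S|\ge(1-2\tau)m^3$, and Bessel's inequality gives

$$\tfrac12\|\mathcal A-\mathcal B\|_F^2\ge\tfrac12\sum_{t\in S}\big(1-\langle\mathcal E_t,\mathcal B\rangle\big)^2\ge\tfrac12|S|-3\tau\|\boldsymbol\alpha\|_1.$$

So $\Psi\ge(1-2\tau)m^3/2$ whenever $\lambda\ge3\tau$. Choose $\kappa$ with $\beta(\omega+48\kappa)<3-36\kappa$. For large $m$, we then have $r^\beta\le\tau^9m^3$ and $3\tau\le m^{-3\kappa}\le r^{-\kappa}$. ∎

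For these tensors, $\mathcal B_\lambda(\mathcal A)=(1-\lambda)\mathcal A$ when $\lambda\le1$. With $R$ large and $\lambda=r^{-\kappa}$, the minimum of $\Psi$ is at most a fraction $2r^{-\kappa}$ of its value at zero. Points with at most $r^\beta$ nonzero weights achieve almost none of this decrease.

Taking an exact decomposition in Theorem 6.1 shows that every decomposition of $\mathcal A$ with at most $r^\beta$ terms has weight at least $\frac12(r^\kappa-1)\|\mathcal A\|_*$. The weight is the growth factor of the associated bilinear algorithm, and the nuclear norm is its least possible value [5]. So every algorithm for $\mathcal A$ is polynomially far from optimal either in its number of multiplications or in its growth factor.

## 7. Conclusion and future work

For a tensor of order $d\ge3$ and rank $r$, the worst-case rank of the $l_1$-regularized approximation has order $r^{d-1}$. This remains true when the parameter is chosen in the most favorable way among the positive values that give a nonzero fit. Orthogonality of the rank-one terms of the data does not prevent it. Guarantees for the method must therefore rest on further assumptions, such as the randomness used in [10].

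Two quantitative questions remain open. The first is how far $\mathcal B_\lambda(\mathcal A)$ can be, in relative Frobenius norm, from the tensors of rank $O(r)$. The second is whether the exponent $3/\omega$ in Theorem 6.1 can be raised to $2$.
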